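# Boundary constrained Gaussian processes on semialgebraic families of domains: root-exponential convergence for elliptic problems through changes of topology

Claude

*Autonomous unpublished manuscript*

## Abstract

We study symmetric, uniformly coercive, scalar second order boundary value problems with analytic data on a bounded family of solids $\Omega_\theta\subset\mathbb R^d$. The family is described by polynomial inequalities in $x$ and a parameter $\theta\in\mathbb R^p$. There is no reference domain: edges and cusps are allowed, and holes may open or components merge as $\theta$ varies. Under Dirichlet, Neumann, Robin or mixed conditions, we prove that the solution is jointly holomorphic in $(\theta,x)$ on a tube of fixed width, in each of finitely many logarithmic charts that cover the family up to a null set.

For Dirichlet conditions we build one boundary constrained Gaussian process for the whole family. For suitable fixed hyperparameters, the solution minus the prior mean lies in its reproducing kernel Hilbert space. Conditioning on $N$ prescribed collocation points then reduces both the error and the posterior standard deviation to $O(\exp(-cN^{1/(2p+2d)}))$ in $L^2(d\theta\,dx)$. For all the boundary conditions above, a related prior learns the solution on one domain from $N$ noisy values with truncated squared risk $O((\log N)^{2d}/N)$, uniformly over the family.

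**Keywords:** Physics-informed machine learning, Gaussian processes, boundary value problems, shape holomorphy, semialgebraic geometry

## 1. Introduction

Physics-informed Gaussian process (GP) regression treats a linear partial differential equation (PDE) as a source of linear observations (Raissi et al., 2017). Dalton et al. (2024) also build the boundary conditions into the prior. Their boundary constrained Gaussian processes (BCGPs) use R-functions, which describe solids assembled from simple primitives (Shapiro, 2007), and they prove that their Dirichlet kernel is universal. Universality does not say whether the prior is correctly specified, whether collocation converges, or how fast.

These questions are hardest when the unknown parameter of an inverse problem also moves the boundary. The solution is then singular in space, at edges and corners, and singular in the parameter, wherever primitives touch or disappear. We show that one change of variables, determined by the geometry alone, resolves both kinds of singularity.

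### 1.1 Related Work

Multiplication by an approximate distance function (ADF) was used for GPs by Graepel (2003) and for neural networks by Sukumar and Srivastava (2022), among others. Batlle et al. (2025) give algebraic rates for GP collocation of parametric PDEs. They assume that the solution lies in a reproducing kernel Hilbert space (RKHS) of smooth functions.

Weighted analytic regularity underlies the exponential convergence of $hp$ finite elements on polygons and polyhedra (Babuška and Guo, 1988; Costabel et al., 2012). Logarithmic coordinates play a similar role in sinc methods (Stenger, 1993). These results treat one domain at a time, with constants that depend on its shape.

Dependence on the shape is the subject of shape holomorphy (Harbrecht et al., 2016; Cohen et al., 2018; Dũng et al., 2026). That theory writes every domain as a bi-Lipschitz image of one reference domain, which excludes changes of topology.

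Our proofs use several existing ideas. Lipschitz vector fields tangent to singular sets go back to Mostowski (1985) and Parusiński (1994), and analytic parametrisations of logarithmic complexity are developed by Binyamini and Novikov (2019). Deducing analyticity from a family of changes of variables is the parameter trick of Angenent (1990). Our main external tool is the theorem on regular systems of hypersurfaces of Valette (2005, 2021).

### 1.2 Contributions

We prove that every semialgebraic family carries an action of $\mathbb R^{p+d}$ with finitely many open orbits whose union is dense. The action is uniformly bi-Lipschitz on the spatial fibres and holomorphic in the group variable (Theorem 3). For the elliptic problems of Section 2.2, this has three consequences.

1. Shape holomorphy holds in logarithmic charts with no reference domain, and its constants do not deteriorate as the shape degenerates (Theorem 5).
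2. In the Dirichlet case, one BCGP with suitable hyperparameters is correctly specified and solves the whole family at a root-exponential rate (Theorem 6). For almost every $\theta$, its samples satisfy the boundary condition outside a set of dimension at most $d-3$. Polylogarithmically many collocation points then suffice for Bayesian inference of shape and topology (Corollary 7).
3. Noisy regression attains the parametric rate up to logarithms in a truncated loss, with one constant for every shape in the family (Theorem 8).

Section 2 fixes the setting, Section 3 constructs the prior, Section 4 states the results, and Section 5 concludes. Cited results are collected in Appendix A and proofs in Appendix B.

## 2. Preliminaries

### 2.1 Definitions and Notation

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. We set semialgebraic functions equal to zero wherever they are otherwise undefined.

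Let $d\ge2$, $p\ge0$, $n=p+d$ and $z=(\theta,x)$. The parameter set $\Theta\subset\mathbb R^p$ is bounded and semialgebraic, and it is open unless stated otherwise. A *family of domains* is a semialgebraic set $Q\subset\Theta\times\mathbb R^d$ whose fibres $\Omega_\theta$ are non-empty, lie in the unit ball, and equal the interiors of their closures.

For chart coordinates, $|w|$ is the maximum norm and $|w|_1=\sum_i|w_i|$. We put
$$\mathbb T_\delta=\{w\in\mathbb C^n:|\operatorname{Im}w|<\delta\},\qquad \omega(w)=\prod_i\operatorname{sech}w_i .$$
The positive constants $c,C,\delta$ may change from line to line. They never depend on the point $z$ or on the sample sizes.

### 2.2 Linear Boundary Value Problems

Let $\Gamma^D_\theta,\Gamma^R_\theta\subset\partial\Omega_\theta$ be closed sets forming semialgebraic families. Let $\gamma:Q\to(0,1]$ be a semialgebraic conductivity, which may be discontinuous and arbitrarily small. We call $(Q,\Gamma^D,\Gamma^R,\gamma)$ the *geometry*.

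The *data* $A,a_0,a,b,f,\boldsymbol F,h$ are real analytic near $\bar Q$. On $\bar Q$, the matrix $A$ is symmetric positive definite, $a_0\ge0$ and $a>0$. Define
$$B_\theta(u,v)=\int_{\Omega_\theta}(\gamma A\nabla u\cdot\nabla v+a_0uv)+\int_{\Gamma^R_\theta}auv,\qquad \Lambda_\theta(v)=\int_{\Omega_\theta}(fv+\gamma\boldsymbol F\cdot\nabla v)+\int_{\Gamma_\theta^R}hv .$$
Let $V_\theta$ be the completion, under $B_\theta(v,v)^{1/2}$, of the Lipschitz functions on $\bar\Omega_\theta$ that vanish near $\Gamma^D_\theta$. We assume throughout that
$$\|v\|^2_{L^2(\Omega_\theta)}\le C\,B_\theta(v,v)\qquad\text{for all }\theta\in\Theta,\ v\in V_\theta. \tag{1}$$
The solution $u(\theta,x)=u_\theta(x)$ is defined by $u_\theta-b\in V_\theta$ and $B_\theta(u_\theta,v)=\Lambda_\theta(v)$ for all $v\in V_\theta$. This imposes Dirichlet conditions on $\Gamma^D_\theta$, Robin conditions on $\Gamma^R_\theta$ and Neumann conditions elsewhere.

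Inequality (1) holds whenever $a_0>0$ on $\bar Q$. It also holds in the *Dirichlet case*, where $\Gamma^D_\theta=\partial\Omega_\theta$, $\Gamma^R_\theta=\emptyset$, $\gamma=1$ and $\boldsymbol F=0$:
$$\textbf{Dirichlet:}\qquad \mathcal Lu:=-\operatorname{div}_x(A\nabla_xu)+a_0u=f\ \text{ in }\Omega_\theta,\qquad u=b\ \text{ on }\partial\Omega_\theta. \tag{2}$$

### 2.3 Gaussian Process Regression

Write $\mathcal H_k$ for the RKHS of a kernel $k$, and $\mu_*$, $s_*$ for the posterior mean and standard deviation. We use two standard facts (see Kanagawa et al., 2018, Section 3).

First, condition $\mathcal{GP}(b,\tilde k)$ on the exact values $\mathcal Lu(z_i)=f(z_i)$ at $N_f$ collocation points. If these functionals are bounded on $\mathcal H_{\tilde k}$, then
$$s_*(z)=\sup\{|v(z)|:\|v\|_{\mathcal H_{\tilde k}}\le1,\ \mathcal Lv(z_i)=0\ \forall i\},\qquad |u-\mu_*|\le\|u-b\|_{\mathcal H_{\tilde k}}\,s_* . \tag{3}$$
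Second, condition a centred GP with RKHS $\mathcal H$ on $N_u$ observations $y_i=u(z_i)+\epsilon_i$, with independent $\mathcal N(0,\sigma_u^2)$ noise of known positive variance. Then
$$\mathbb E_\epsilon|\mu_*(z)-u(z)|^2\le\max(1,\|u\|_{\mathcal H}^2)\,s_*(z)^2. \tag{4}$$
Our base kernel is
$$k(w,\tilde w)=\prod_i\big(1+(w_i-\tilde w_i)^2/\ell^2\big)^{-1}.$$

## 3. Boundary Constrained Gaussian Processes for Families of Domains

### 3.1 Logarithmic Charts

**Definition 1 (Chart, atlas and flow)** *A chart is a real analytic diffeomorphism $\psi$ from $\mathbb R^n$ onto an open subset of $\mathbb R^n$, called its cell, such that $\psi(w)$ is a semialgebraic function of $(e^{w_1},\dots,e^{w_n})$. An atlas is a finite set of charts whose cells are disjoint and have dense union. Its flow is $\Phi_t(\psi(w))=\psi(w+t)$, for $t\in\mathbb R^n$.*

We write $g^t=g\circ\Phi_t$. A relation $G_t=G_0+O(|t|H)$ always has the following meaning. For every $z$ in a cell, the function $t\mapsto G_t(z)$ extends holomorphically to $\{t\in\mathbb C^n:|t|<\delta\}$, and there $|G_t(z)-G_0(z)|\le C|t|H(z)$. The constants $\delta$ and $C$ are independent of $z$.

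A function is *tame* if $g^t=g+O(|t||g|)$. On each cell, a tame function is analytic and vanishes either everywhere or nowhere. Moreover, $g\circ\psi$ extends to a tube $\mathbb T_\delta$, where it is bounded by $Ce^{C|\operatorname{Re}w|}$.

**Definition 2 (Fibred atlas)** *Write $w=(w',w'')\in\mathbb R^p\times\mathbb R^d$. An atlas of $\mathbb R^p\times\mathbb R^d$ is fibred if the following hold.*

- **(F1)** *Every chart has the form $(\psi'(w'),\psi''(w',w''))$, where $\psi'$ belongs to a fixed atlas of $\mathbb R^p$. For $\theta$ in the union $\mathcal P$ of these parameter cells, the cells meet $\{\theta\}\times\mathbb R^d$ in a dense set. We may thus write $\Phi_t(\theta,x)=(\theta_t,X_t(\theta,x))$.*
- **(F2)** *For $\theta\in\mathcal P$ and real $t$, the map $X_t(\theta,\cdot)$ extends continuously to $\mathbb R^d$.*
- **(F3)** *$\Phi_t(z)=z+O(|t|(1+|z|))$ and $D_xX_t=I+O(|t|)$.*
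- **(F4)** *The spatial Jacobian $\mathcal J_\psi=|\det\partial_{w''}\psi''|$ satisfies $\mathcal J_\psi(w)\le C\,(\operatorname{diam}\psi''(w',\mathbb R^d))^d\,e^{-|w''|_1}$.*

**Theorem 3 (Existence of fibred atlases)** *Let $p,d\ge0$. For any finite set of semialgebraic functions on $\mathbb R^p\times\mathbb R^d$, there is a fibred atlas for which all of them are tame.*

This is proved in Appendix B.1. The flow moves ever more slowly as it approaches a degenerate shape and never reaches it. Each topological type therefore has its own cells, and the estimates hold uniformly up to the cell boundaries.

### 3.2 An Approximate Distance Function

Let $\rho(\theta,x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega_\theta)$. Near a small hole or a thin spike, $u-b$ need not be uniformly bounded by any power of $\rho$. The next result, proved in Appendix B.2, gives a substitute.

**Proposition 4** *There is a semialgebraic function $r(\theta,x)$, depending only on $Q$, that is $1$-Lipschitz in $x$ and satisfies $\rho\le r\le1$. Its zero set $S_\theta$ is contained in $\partial\Omega_\theta$ and has dimension at most $d-3$, so it is empty when $d=2$. In the Dirichlet case there is $\alpha\in(0,1]$ such that*
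$$|u-b|\le C\phi^\alpha\ \text{ on }Q,\qquad\text{where }\phi=\rho/r .$$

### 3.3 The Boundary Constrained Kernel

Choose a fibred atlas for which $\rho$, $\phi$ and the components of $\nabla_x\rho$ are tame. Let $Q^\circ$ be the part of $Q$ over its parameter cells. The cells inside $Q$ miss a thin subset of $Q^\circ$, which we cover by shifting them.

For $|\boldsymbol e|\le1/4$, put $T_{\boldsymbol e}(\theta,x)=(\theta,x+\rho(\theta,x)\boldsymbol e)$. This is a bi-Lipschitz bijection of each fibre that preserves $\Omega_\theta$. For fixed $z\in Q^\circ$, the vectors $\boldsymbol e$ for which $T_{\boldsymbol e}^{-1}z$ lies in no cell form a set of dimension at most $d-1$, by (F1). The tuples $(\boldsymbol e_0,\dots,\boldsymbol e_n)$ whose members all fail at some common $z$ thus form a set of dimension at most $n+(n+1)(d-1)<(n+1)d$. We fix a tuple outside this set.

Each of these shifts $\boldsymbol e$ and each chart $\psi$ with cell in $Q$ give a chart $T_{\boldsymbol e}\circ\psi$. Index these charts by $j$, and write $U_j$ for the image and $w_j:U_j\to\mathbb R^n$ for the inverse. The $U_j$ cover $Q^\circ$. On $U_j$ put
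$$\omega_j=\omega\circ w_j,\qquad \hat\phi_j=\phi\circ T_{\boldsymbol e}^{-1},\qquad \chi_j=\frac{\omega_j^m}{\sum_i\omega_i^m},\qquad \phi_j=\chi_j\,\hat\phi_j^{\,\beta}\,\omega_j^{-\kappa},$$
and extend these functions by zero. The prior on $Q^\circ$ is
$$\textbf{Dirichlet BCGP:}\qquad \tilde m=b,\qquad \tilde k(z,\tilde z)=\sum_j\phi_j(z)\phi_j(\tilde z)\,k\big(w_j(z),w_j(\tilde z)\big). \tag{5}$$
Each summand has the form used by Dalton et al. (2024), with warped inputs. The free hyperparameters are $\beta\in(0,1]$ and $\ell$. We set $\kappa=\beta/(8M^2)$. The integers $m$ and $M$ depend only on $Q$ and are fixed in Appendix B.4.

### 3.4 Collocation Points

Choose a second fibred atlas for which the following semialgebraic functions are tame:

- $1_Q$, $\omega_j$, $\hat\phi_j$, $\chi_j$ and the exponentials of the components of $w_j$;
- the first and second partial derivatives of $\chi_j$, $w_j$, $\log\omega_j$ and $\log\hat\phi_j$ on $U_j$.

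This atlas also depends only on $Q$. Fix a constant $K$. For $R\ge1$, take the tensor Chebyshev grid in $[-R,R]^n$ with $\lceil KR^2\rceil$ nodes per axis. The collocation points are its images under the charts of the second atlas whose cells lie in $Q$. Their number $N_f$ is of order $R^{2n}$.

### 3.5 An Example

Let $d=2$ and $|\theta|<1/2$. Let $\Omega_\theta$ be the unit disc for $\theta\le0$, and the annulus $\{\theta<|x|<1\}$ for $\theta>0$. The solution of $-\Delta u=4$ with zero boundary values is
$$u(\theta,x)=1-|x|^2-1_{\{\theta>0\}}\,(1-\theta^2)\frac{\log|x|}{\log\theta}.$$
As a function of $\theta$, this is not Hölder continuous at $0$, so it lies in no Matérn or squared-exponential RKHS. In the coordinate $w_1=\log\theta$, the singular factor is just $1/w_1$. Theorem 5 shows that such coordinates exist for every family.

## 4. Theoretical Results

### 4.1 Holomorphy Through Changes of Topology

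**Theorem 5 (Shape holomorphy without a reference domain)** *Let $u$ be as in Section 2.2.*

*(i) There is a fibred atlas, depending only on the geometry, such that $Q$ is a union of cells up to a null set. For each of these cells, $u\circ\psi$ extends holomorphically to a tube $\mathbb T_\delta$, and*
$$|u\circ\psi(w)|^2\,\mathcal J_\psi(\operatorname{Re}w)\le C\ \text{ on }\mathbb T_\delta,\qquad \operatorname{Lip}(\log\mathcal J_\psi)\le C . \tag{6}$$

*(ii) Let $\Theta$ be any bounded semialgebraic set. For every $\theta\in\Theta$, the domain $\Omega_\theta$ is, up to a null set, the disjoint union of the cells of at most $C$ charts $\psi$ of $\mathbb R^d$. These charts depend only on the geometry. They satisfy (6) for $u_\theta$, and $\mathcal J_\psi(w)\le Ce^{-|w|_1}$. The constants $C$ and $\delta$ do not depend on $\theta$.*

This is proved in Appendix B.3.

### 4.2 Convergence of the Boundary Constrained Gaussian Process

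For a set $\Sigma\subset\mathbb R^p$, write $\rho_\Sigma=\min(1,\operatorname{dist}(\theta,\Sigma))$. Similarly, write $\rho_S=\min(1,\operatorname{dist}(x,S_\theta))$.

**Theorem 6 (Root-exponential convergence)** *Consider the Dirichlet case (2), the prior (5) and the collocation points of Section 3.4. Let $\beta$ be sufficiently small, then $\ell$ sufficiently small, and then $K$ sufficiently large, depending on $Q$ and the data but not on $R$. There is a closed, nowhere dense semialgebraic set $\Sigma\subset\mathbb R^p$, depending only on $Q$, such that the following hold.*

*(i) Almost surely, a sample from the prior is $C^2$ on $Q^\circ$ and, for every $\theta\in\Theta\setminus\Sigma$, tends to $b$ at every point of $\partial\Omega_\theta\setminus S_\theta$.*

*(ii) We have $u-b\in\mathcal H_{\tilde k}$. Hence $|u-\mu_*|\le Cs_*$ everywhere on $Q^\circ$.*

*(iii) For $\theta\notin\Sigma$ and $x\in\Omega_\theta$,*
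$$s_*(\theta,x)\le C(\rho_\Sigma\,\rho_S)^{-C}\exp\big(-cN_f^{1/(2n)}\big).$$
*Moreover,*
$$\|u-\mu_*\|_{L^2(Q)}+\|s_*\|_{L^2(Q)}\le C\exp\big(-cN_f^{1/(2n)}\big).$$

This is proved in Appendix B.4. The method uses no values of $u$ in the interior, and $N_f$ counts the points for the whole family.

For the inverse problem, extend $u$ and $\mu_*$ by zero outside $Q$. Draw $\theta$ from a prior with bounded density on $\Theta$. Then observe $y_i=u(\theta,x_i)+\epsilon_i$ at $N_u$ independent uniform points of the unit ball. Let $\Pi$ be the posterior for $\theta$, and let $\Pi_*$ be the posterior obtained by using $\mu_*$ in place of $u$ in the likelihood.

**Corollary 7 (Inference of shape and topology)** *Under the assumptions of Theorem 6,*
$$\mathbb E\,\mathrm{KL}(\Pi\,\|\,\Pi_*)\le CN_u\exp\big(-cN_f^{1/(2n)}\big).$$
*This tends to zero if $N_f\ge C'(\log N_u)^{2n}$ for a large enough constant $C'$.*

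**Proof** By the chain rule, the left side is at most the divergence between the two joint laws of parameter and observations. That divergence equals $N_u\,\mathbb E|u-\mu_*|^2(\theta,x_1)/(2\sigma_u^2)$. ∎

Transferring surrogate error to the posterior in this way is standard; compare Stuart and Teckentrup (2018).

### 4.3 Learning from Noisy Observations

Given charts with disjoint cells $U_j$ and inverses $w_j$, and amplitudes $\tau_j$, define
$$k_0(z,\tilde z)=\sum_j1_{\{z,\tilde z\in U_j\}}\,\tau_j^2\,\big(\omega(w_j(z))\,\omega(w_j(\tilde z))\big)^{-\kappa_0}\,k\big(w_j(z),w_j(\tilde z)\big).$$

**Theorem 8 (Near-parametric rates)** *Let $u$ be as in Section 2.2, and use the prior $\mathcal{GP}(0,k_0)$ with $N_u\ge3$ noisy observations. Let $\kappa_0$ be sufficiently large and $\ell$ sufficiently small, depending only on the geometry and the data.*

*(i) Take the charts of Theorem 5(i), $\tau_j=1$, and independent uniform points in $Q$. Then*
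$$\mathbb E\int_Q\min(1,|\mu_*-u|^2)\le C(\log N_u)^{2n}/N_u .$$

*(ii) Fix any $\theta\in\Theta$. Take the charts of Theorem 5(ii), $\tau_j=\mathcal J_{\psi_j}(0)^{-1/2}$, and independent uniform points in $\Omega_\theta$. Then, with $C$ independent of $\theta$,*
$$\mathbb E\int_{\Omega_\theta}\min(1,|\mu_*-u_\theta|^2)\le C(\log N_u)^{2d}/N_u .$$

This is proved in Appendix B.5. If a bound on $|u|$ is known, clipping $\mu_*$ at that bound gives the same rates for the ordinary squared loss.

**Remark 9** *Consider all solids in the unit ball described by at most $D$ polynomial inequalities of degree at most $D$. They form finitely many families, with the normalised coefficients as parameters. Fix a Dirichlet problem whose data satisfy the assumptions of Section 2.2 on the closed ball. The constants in Theorems 5(ii) and 8(ii) then depend on the domain only through $d$ and $D$. They do not depend on angles, curvatures, gaps or aspect ratios.*

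## 5. Conclusions

We have shown that the geometry of a semialgebraic family determines coordinates in which elliptic solutions are uniformly analytic, in both space and parameter. A BCGP in these coordinates is correctly specified and converges root-exponentially, even when the topology changes.

Several questions remain. We have not bounded the number of charts, which may be large, or tested the construction numerically. We do not claim that the exponent $1/(2n)$ is optimal; on a single polygon, $hp$ methods have a better one. The hyperparameters are not selected from the observations. Finally, exact enforcement and collocation are treated only for Dirichlet conditions, and time-dependent problems are not covered.

## Appendix A. Background Material

### A.1 Semialgebraic geometry

We use quantifier elimination and dimension theory freely, together with three further facts.

**(S1)** If $g,h$ are continuous and semialgebraic on a compact semialgebraic set, and $h$ vanishes wherever $g$ does, then $|h|^M\le C|g|$ for some $M$. Also, a continuous semialgebraic function on $\{g\ne0\}$ is bounded by $C|g|^{-M}$ for some $M$ (Bochnak et al., 1998, Section 2.6).

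**(S2)** A bounded semialgebraic function that is continuous in $x$ for each $\theta$ is jointly continuous over each piece of some finite semialgebraic partition of the parameter space (van den Dries, 1998, Chapter 6, Section 2).

**(S3)** In a bounded semialgebraic family of sets of dimension at most $i$, every member is covered by $C\varepsilon^{-i}$ balls of radius $\varepsilon\le1$, with one constant $C$ (Yomdin and Comte, 2004, Chapter 5).

A *graph for* a unit vector $\lambda$ is a set $H=\{y+\xi(y)\lambda:y\in\lambda^\perp\}$. We write $E(H,\lambda)$ for the closed region below it. The next result is Proposition 3.10 of Valette (2005), in the version for families given by Valette (2021).

**Theorem 10 (Regular systems of hypersurfaces)** *Let $Z_\theta\subset\mathbb R^d$ be a semialgebraic family of sets with empty interior. There is a finite semialgebraic partition of the parameter space with the following property. Over each piece there are unit vectors $\lambda_k$ and semialgebraic families $H_{k,\theta}$, $1\le k\le\bar k$, such that $Z_\theta\subset\bigcup_kH_{k,\theta}$ and, for $k<\bar k$:*

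*(a) $H_{k,\theta}$ and $H_{k+1,\theta}$ are graphs for $\lambda_k$ of functions that are Lipschitz uniformly in $\theta$, the first being at most the second;*

*(b) $E(H_{k+1,\theta},\lambda_k)=E(H_{k+1,\theta},\lambda_{k+1})$.*

We may take $\bar k\ge2$ and $\lambda_{\bar k}=\lambda_{\bar k-1}$.

### A.2 Elliptic estimates

For each $\theta$, extend $A$ by the identity outside $\Omega_\theta$. The constants below depend only on $d$, the ellipticity and coefficient bounds, and the constant $c_1$ in (E2).

**(E1)** If $\mathcal Lv\le g$ weakly on an open set $O\subset\Omega_\theta$, then $\sup_Ov\le\sup_{\partial O}v^++C\|g\|_{L^d(O)}$ (Gilbarg and Trudinger, 2001, Theorem 8.16).

**(E2)** Let $\operatorname{div}(A\nabla v)=0$ in $\Omega_\theta$, with boundary values $g\in H^1\cap C(\bar\Omega_\theta)$. Let $y\in\partial\Omega_\theta$ satisfy $\operatorname{cap}(\bar B(y,t)\setminus\Omega_\theta,B(y,2t))\ge c_1t^{d-2}$ for all $t\le t_0$. Then, for some $\alpha_1>0$ and all $x\in\Omega_\theta$ with $|x-y|<t_0$,
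$$|v(x)-g(y)|\le\operatorname*{osc}_{\partial\Omega_\theta\cap\bar B(y,2t_0)}g+C\big(|x-y|/t_0\big)^{\alpha_1}\operatorname*{osc}_{\partial\Omega_\theta}g .$$
This is Maz'ya's estimate (Heinonen et al., 1993, Theorem 6.18).

**(E3)** For $d\ge3$, the Green function $\mathcal G(x,y)$ of $-\operatorname{div}(A\nabla\cdot)$ on $\mathbb R^d$ is comparable to $|x-y|^{2-d}$ (Littman et al., 1963).

### A.3 Holomorphic functions on tubes

**Lemma 11** *Let $g$ be holomorphic on $\mathbb T_\delta$, with $|g(w)|\le Ce^{C|\operatorname{Re}w|}$.*

*(a) For any $L>0$ and all sufficiently large $K$, the interpolant of $g$ on the grid of Section 3.4 has error at most $C'e^{-LR}$ on $[-R,R]^n$.*

*(b) If $g$ is bounded on $\mathbb R^n$ and $\varepsilon>0$, then $|g(w)|\le C'e^{\varepsilon|\operatorname{Re}w|}$ on a thinner tube.*

*(c) If $|g(w)|\le Ce^{-c|\operatorname{Re}w|}$ and $\ell\le\delta$, then $\|g\|_{\mathcal H_k}\le C'$. Conversely, the functions in the unit ball of $\mathcal H_k$ extend to $\mathbb T_{\ell/4}$, with uniformly bounded derivatives up to order two.*

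*The constants depend on $g$ only through the assumed bounds.*

**Proof** (a) Apply the Bernstein ellipse estimate (Trefethen, 2013, Theorem 8.2) to one variable at a time, on an ellipse with foci $\pm R$ and semi-minor axis $\delta/2$. The Lebesgue constants are logarithmic, so the error is at most $C'e^{C''R-cKR}$, with $c$ and $C''$ independent of $K$.

(b) For real $w,v$ with $|v|=1$, apply the two-constants theorem to $\zeta\mapsto g(w+\zeta v)$ on the upper half-disc of radius $\delta/2$. The harmonic measure of the arc at $i\eta$ is $O(\eta)$.

(c) The squared norm is a constant multiple of $\int|\hat g(\xi)|^2e^{\ell|\xi|_1}d\xi$. Shifting contours gives $|\hat g(\xi)|\le C'e^{-3\delta|\xi|_1/4}$. The converse follows from Fourier inversion and the Cauchy–Schwarz inequality. ∎

## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Theorem 3

**Proof** The case $(p,d)=(0,0)$ is trivial, and the case $(p,0)$ follows from the case $(0,p)$. It therefore suffices to deduce $(p,d)$ from $(p,d-1)$.

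**Step 1: Reduction to polynomials.** Each given function $g$ satisfies a non-trivial polynomial equation. Take its square-free part and remove a possible factor $T$. Then, at every $z$, either $g(z)=0$ or $g(z)$ is a root of $\sum_iP_i(z)T^i$, where $P_0\not\equiv0$.

Let $\mathcal F$ consist of the coordinate functions and, for each $g$, the non-zero $P_i$, the discriminant (if the degree is at least two), and a non-zero polynomial that vanishes at the discontinuities of $g$. Let $P$ be the product of the members of $\mathcal F$. On each component of $\{P\ne0\}$, the function $g$ is either zero or a continuous, simple, non-zero root.

Suppose that the cells avoid $\{P=0\}$, that $\Phi_t(z)$ is holomorphic for $|t|<\delta$, and that the members of $\mathcal F$ are tame. After shrinking $\delta$, each member changes by a factor of modulus in $[1/2,2]$. The root $g$ then continues holomorphically over the polydisc without vanishing.

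At each $t$, the two largest terms of $\sum_iP_i^t\,(g^t)^i=0$ have comparable moduli. Hence $\log|g^t|$ lies within a bounded distance of one of the numbers $(\log|P_i(z)|-\log|P_j(z)|)/(j-i)$. There are boundedly many such numbers and the polydisc is connected, so $|g^t|\le C|g|$. The Schwarz lemma now shows that $g$ is tame.

**Step 2: A real set that accounts for the complex zeros.** Choose finitely many real unit vectors $v_l$ such that no non-zero homogeneous polynomial of degree at most $\deg P$ vanishes at all of them. If $P_\theta=P(\theta,\cdot)\not\equiv0$, put
$$Z_\theta=\{x\in\mathbb R^d:P_\theta(x+i\eta v_l)=0\text{ for some }l\text{ and some }\eta\in\mathbb R\}.$$
Otherwise put $Z_\theta=\emptyset$. Outside $\{P_\theta=0\}$, the $l$-th part of $Z_\theta$ meets each line parallel to $v_l$ in a finite set. So $Z_\theta$ has empty interior.

Suppose that $P_\theta\not\equiv0$ and $0<\varrho\le\operatorname{dist}(x,Z_\theta)$. Every root of $\zeta\mapsto P_\theta(x+\zeta v_l)$ satisfies $x+(\operatorname{Re}\zeta)v_l\in Z_\theta$, and so has modulus at least $\varrho$. The homogeneous part of degree $j$ of $P_\theta(x+\cdot)/P_\theta(x)$ is therefore at most $C\varrho^{-j}$ in modulus at each $v_l$. By equivalence of norms, the same bound holds on the complex unit ball. Consequently,
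$$|x-\tilde x|\ge c\operatorname{dist}(x,Z_\theta)\qquad\text{for every zero }\tilde x\in\mathbb C^d\text{ of }P_\theta. \tag{7}$$

**Step 3: Slabs.** Apply Theorem 10 to $Z_\theta$. We work over one piece of the partition and suppress $\theta$. Let $q_1:\mathbb R^{d-1}\to H_1$ be the graph parametrisation. Define $\Delta_k(y)\ge0$ and $q_{k+1}(y)$ recursively by
$$q_{k+1}(y)=q_k(y)+\Delta_k(y)\lambda_k\in H_{k+1}.$$
Put $q_0=q_1$, $\lambda_0=-\lambda_1$ and $\Delta_0=\Delta_{\bar k}=\infty$. By (a), the finite $\Delta_k$ are Lipschitz, and the maps
$$G_k(y,s)=q_k(y)+s\lambda_k$$
are bi-Lipschitz bijections of $\mathbb R^d$, uniformly in $\theta$.

By (a) and (b), the sets $E_k=E(H_k,\lambda_k)$ increase with $k$ and have boundaries $H_k$. Put $E_0=\emptyset$ and $E_{\bar k+1}=\mathbb R^d$. The closed slabs
$$G_k(\{0\le s\le\Delta_k(y)\})=E_{k+1}\setminus\operatorname{int}E_k$$
cover $\mathbb R^d$. The open slabs, where $0<s<\Delta_k(y)$, are disjoint and meet no $H_j$. Hence, in an open slab,
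$$\operatorname{dist}(G_k(y,s),Z_\theta)\ge c\min(s,\Delta_k(y)-s). \tag{8}$$

**Step 4: Charts.** For each $k$ and each $P_*\in\mathcal F$, write
$$P_*(\theta,G_k(y,\zeta))=c_*(\theta,y)\prod_l\big(\zeta-\zeta_l(\theta,y)\big) \tag{9}$$
wherever the left side is a non-zero polynomial in $\zeta$. Order the roots lexicographically by real and imaginary part. Apply the case $(p,d-1)$ to the following semialgebraic functions of $(\theta,y)$, omitting those that involve an infinite $\Delta_k$:

- the indicators of the pieces of the partition and of $\{\theta:P_\theta\equiv0\}$;
- the components of $q_k$, the functions $\Delta_k$, and their first derivatives in $y$;
- the degrees in (9), and $c_*$, $\operatorname{Re}\zeta_l$, $\operatorname{Im}\zeta_l$ and $\Delta_k-\operatorname{Re}\zeta_l$.

Write $(\theta_t,Y_t)$ for the resulting flow. Each parameter cell lies in one piece and avoids the nowhere dense set $\{\theta:P_\theta\equiv0\}$. On each cell, the degrees are constant and each $\Delta_k$ is either positive or identically zero.

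For each chart $\bar\psi$ of this atlas, and each $k$ with $\Delta_k>0$ on its cell, put
$$\psi(\bar w,w_n)=(\theta,G_k(y,s)),\qquad(\theta,y)=\bar\psi(\bar w),\qquad s=\begin{cases}\Delta_k\,e^{w_n}/(1+e^{w_n}),&\Delta_k<\infty,\\ e^{w_n},&\Delta_k=\infty.\end{cases}$$
These maps form an atlas that satisfies (F1) and whose cells avoid $\{P=0\}$.

For finite $\Delta_k$ we have $\mathcal J_\psi\le C\mathcal J_{\bar\psi}\,\Delta_ke^{-|w_n|}$. Both $\Delta_k$ and the diameter of the fibre of $\bar\psi$ are at most a constant times the diameter of the fibre of $\psi$. This gives (F4), which is vacuous for infinite $\Delta_k$.

**Step 5: Continuity and the derivative.** Drop the index $k$ and suppose that $\Delta<\infty$. With $\tau=s/\Delta$, the flow is
$$X_t=q^t+s^t\lambda,\qquad s^t=\Delta^t\tau^t,\qquad\tau^t=\frac{\tau e^{t_n}}{1-\tau+\tau e^{t_n}}. \tag{10}$$
It is holomorphic for $|t|<\delta$. The quantities $\tau^t/\tau$, $(1-\tau^t)/(1-\tau)$ and $\partial_\tau\tau^t$ all equal $1+O(|t|)$. Thus $s$ and $\Delta-s$ are tame. Since $\nabla\Delta$ is bounded and has tame components,
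$$\partial_ss^t=\frac{\Delta^t}{\Delta}\,\partial_\tau\tau^t=1+O(|t|),\qquad \nabla_ys^t=\tau^t\,(\nabla\Delta)^t\,D_yY_t-\tau\,\partial_\tau\tau^t\,\frac{\Delta^t}{\Delta}\,\nabla\Delta=O(|t|).$$
If $\Delta=\infty$, then $s^t=e^{t_n}s$, so $s$ is tame and both estimates are immediate.

The derivative of $(y,s)\mapsto(Y_t,s^t)$ is therefore $I+O(|t|)$. Also $(DG)^t=DG+O(|t|)$, and $DG$ and its inverse are bounded. The chain rule gives $D_xX_t=I+O(|t|)$.

For (F2), fix $\theta\in\mathcal P$ and real $t$. By tameness and continuity, $\Delta_k(\theta_t,Y_ty)$ is comparable to $\Delta_k(\theta,y)$ for all $y$. So (10) extends continuously to each closed slab. On each face $H_i$ of the slab, the extension sends $q_i(\theta,y)$ to $q_i(\theta_t,Y_ty)$.

A point common to slabs $k<j$ lies on all of $H_{k+1},\dots,H_j$. It therefore equals $q_{k+1}(y)=\dots=q_j(y)$ for a single $y$, with $\Delta_i(\theta,y)=0$ for $k<i<j$. These $\Delta_i$ also vanish at $(\theta_t,Y_ty)$, so the two extensions agree. This proves (F2).

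**Step 6: The polynomials are tame.** By (7) and (8), each root in (9) satisfies $|s-\zeta_l|\ge c\min(s,\Delta-s)$. Put $\zeta_l^t=(\operatorname{Re}\zeta_l)^t+i(\operatorname{Im}\zeta_l)^t$.

If $s\le\Delta/2$, then $s+|\zeta_l|\le C|s-\zeta_l|$, and so
$$s^t-\zeta_l^t=s-\zeta_l+O\big(|t|(s+|\zeta_l|)\big)=(s-\zeta_l)\big(1+O(|t|)\big).$$
If $s>\Delta/2$, the same argument applies to $\Delta-s$ and $\Delta-\zeta_l$. Since $c_*$ is tame, (9) shows that $P_*$ is tame. In particular the coordinates are tame, which completes (F3). Step 1 finishes the proof. ∎

### B.2 Proof of Proposition 4

**Proof** Apply Theorem 10 to the family $\partial\Omega_\theta$. Let $L$ bound the Lipschitz constants and put $c_0=1/(4+4L)$. Call $(y,t)$ *thick* if the projection of $\partial\Omega_\theta\cap\bar B(y,t)$ onto some hyperplane contains a $(d-1)$-ball of radius $c_0t$.

Let $r(\theta,x)$ be the supremum of those $t_0\in[0,1]$ such that $(y,t)$ is thick for all $y\in\partial\Omega_\theta\cap B(x,t_0)$ and all $0<t<t_0$. This function is semialgebraic and $1$-Lipschitz in $x$. It is at least $\min(1,\operatorname{dist}(x,\partial\Omega_\theta))$.

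We next bound $\dim S_\theta$. Since $\Omega_\theta$ is the interior of its closure, $\partial\Omega_\theta$ disconnects every ball centred on it. It therefore has dimension $d-1$ near each of its points. Let $O_k$ be the interior of the projection of $\partial\Omega_\theta\cap H_k$ onto $\lambda_k^\perp$. The graphs over the sets $\bar O_k$ cover $\partial\Omega_\theta$, because the remainder is relatively open and has dimension at most $d-2$.

Outside a closed set of dimension at most $d-3$, the boundary $\partial O_k$ is a $C^1$ hypersurface of $\lambda_k^\perp$, and locally $O_k$ contains one of its sides. Near any point of $\bar O_k$ outside this set, every small ball centred in $\bar O_k$ contains a ball in $O_k$ with a quarter of its radius. So $r>0$ away from the graphs over these exceptional sets, and $\dim S_\theta\le d-3$.

For the estimate, subtract $b$ and so assume $b=0$. By (E1), $|u|\le C$. Let $g\in H^1_0(B(0,2))$ solve $-\operatorname{div}(A\nabla g)=(f-a_0u)1_{\Omega_\theta}$. By the De Giorgi–Nash theorem, $g$ is uniformly Hölder continuous on the closed unit ball, with some exponent $\alpha_2$. The function $g-u$ solves the homogeneous equation with boundary values $g$.

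If $(y,t)$ is thick, then an admissible function for the capacity in (E2) has energy at least $1/(4t)$ on each line over the projected ball. The capacity is therefore at least $c_1t^{d-2}$.

Let $\rho<r/4$ at $x$, and let $y$ be a nearest boundary point. Applying (E2) with $t_0=\sqrt{\rho r}\le\phi^{1/2}$ gives $|u(x)|\le C\phi^{\alpha_2/2}+C\phi^{\alpha_1/2}$. If $\rho\ge r/4$, the claim follows from $|u|\le C$. ∎

### B.3 Proof of Theorem 5

We first prove a lemma. In it, the data may be evaluated at $(\vartheta(\theta),x)$ in place of $(\theta,x)$, where $\vartheta$ is any bounded semialgebraic map with tame components.

**Lemma 12** *Let an atlas satisfy (F1)–(F3), and let $\gamma$ be tame. Suppose that, for $\theta\in\mathcal P$ and real $t$, the map $X_t(\theta,\cdot)$ sends $\Omega_\theta$, $\Gamma^D_\theta$ and $\Gamma^R_\theta$ onto the corresponding sets for $\theta_t$. Then, for each cell in $Q$, the function $u\circ\psi$ extends to a tube and satisfies (6).*

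**Proof** The identity $\mathcal J_\psi(w+t)/\mathcal J_\psi(w)=|\det D_xX_t|$ and (F3) show that $\log\mathcal J_\psi$ is Lipschitz. Since $\int\mathcal J_\psi\,dw''\le|\Omega_\theta|$, it follows that $\mathcal J_\psi$ is bounded. By (F3), the function $b$ then satisfies (6). Subtracting $b$ from $u$ changes only $f$, $\boldsymbol F$ and $h$, so we may assume $b=0$. Fix $\theta\in\mathcal P\cap\Theta$.

*The flow at complex times.* Let points $x_i$ in the cells converge to $x\in\mathbb R^d$. The holomorphic functions $t\mapsto X_t(\theta,x_i)$ are uniformly bounded by (F3), and they converge for real $t$ by (F2). By Vitali's theorem they converge on the polydisc. So $X_t(\theta,\cdot)$ extends continuously to $\mathbb R^d$ for complex $t$ as well.

A generic segment leaves the cells at only finitely many points. Hence (F3) gives $\operatorname{Lip}(X_t-\mathrm{id})\le C|t|$. In particular, $X_t$ is bi-Lipschitz for small real $t$.

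By Cauchy's estimates, the Taylor series of $X_t$ in $t$ converges in the Lipschitz seminorm. By Rademacher's theorem, all its coefficients are tangentially differentiable at almost every point of $\Gamma^R_\theta$, for surface measure. At such points, the tangential Jacobian $J^\partial_t$ is holomorphic in $t$ and satisfies $|J_t^\partial-1|\le C|t|$.

*The transformed problem.* For small real $t$, pull the forms for $\theta_t$ back by $X_t$. With $N_t=(D_xX_t)^{-\top}$, the bilinear form becomes
$$B^{(t)}(v,\tilde v)=\int_{\Omega_\theta}\big(\gamma^tA^tN_t\nabla v\cdot N_t\nabla\tilde v+a_0^tv\tilde v\big)\det D_xX_t+\int_{\Gamma^R_\theta}a^tv\tilde v\,J^\partial_t ,$$
and $\Lambda^{(t)}$ is obtained in the same way. All coefficients are holomorphic for $|t|<\delta$. Tameness of $\gamma$, positivity of $A$ and $a$, and (1) give
$$|B^{(t)}(v,\tilde v)-B_\theta(v,\tilde v)|\le C|t|\,\|v\|_{V_\theta}\|\tilde v\|_{V_\theta},\qquad|\Lambda^{(t)}(v)|\le C\|v\|_{V_\theta}.$$
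The second bound also uses $\gamma\le1$ and the uniform bound on the area of $\partial\Omega_\theta$ from (S3).

For small real $t$, composition with $X_t$ is thus an isomorphism from $V_{\theta_t}$ onto $V_\theta$, and $u_{\theta_t}\circ X_t$ solves the transformed problem. By a Neumann series, this solution extends to a holomorphic function of $t$ with values in the complexification of $V_\theta$. Its $L^2(\Omega_\theta)$ norm is at most $C$. Neither $C$ nor the radius $\delta$ depends on $\theta$.

*Pointwise bounds.* Fix a real $w$ with $\psi'(w')=\theta$, and let $I=w''+(-1,1)^d$. In the chart, we have shown that
$$t\mapsto U_t:=(u\circ\psi)(w'+t',\,\cdot+t'')$$
is holomorphic with values in $L^2(I)$, and has norm at most $C\mathcal J_\psi(w)^{-1/2}$.

Write $U_t=\sum_\nu U_\nu t^\nu$. Derivatives in $t''$ coincide with distributional derivatives on $I$. Cauchy's estimates and the Sobolev embedding therefore give
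$$\sup_I|U_\nu|\le C\|U_\nu\|_{H^d(I)}\le C(1+|\nu|_1)^d\,\delta^{-|\nu|_1}\,\mathcal J_\psi(w)^{-1/2}.$$
So the representative of $u\circ\psi$ that is continuous on fibres extends to the polydisc of radius $\delta/2$ about $w$, with the bound (6). These extensions agree on overlaps and together cover $\mathbb T_{\delta/2}$. ∎

**Proof of Theorem 5** Apply Theorem 3 to $\gamma$, $\rho$, and the distances from $x$ to $\Gamma^D_\theta$ and $\Gamma^R_\theta$, truncated at one. For real $t$, the map $X_t(\theta,\cdot)$ is a homeomorphism with inverse $X_{-t}(\theta_t,\cdot)$. By tameness and continuity, it changes each of the three distances by a bounded factor, so it preserves their zero sets. Lemma 12 gives (i).

Fixing $w'$ and using (F4) gives the conclusion of (ii), uniformly for $\theta\in\mathcal P\cap\Theta$. To reach every parameter, we use induction on $\dim\Theta$. Write $\Theta$ as a finite union of images of open cubes under semialgebraic injections $\vartheta$, where a cube of dimension zero is a point. Apply the preceding argument to each pulled-back family, adding the components of $\vartheta$ to the list of functions. This covers all parameters outside a semialgebraic set of smaller dimension. ∎

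### B.4 Proof of Theorem 6

**Proof** The space $\mathcal H_{\tilde k}$ consists of the sums $v=\sum_j\phi_j\,g_j\circ w_j$ with $g_j\in\mathcal H_k$. The squared norm of $v$ is the least value of $\sum_j\|g_j\|_{\mathcal H_k}^2$.

**Step 1: Geometric constants.** Each $\omega_j$ is continuous and semialgebraic on $\mathbb R^n$. By (S1), there is an integer $M_1$ such that the first and second derivatives of $w_j$, $\log\omega_j$ and $\log\hat\phi_j$ are bounded by $C\omega_j^{-M_1}$ on $U_j$. We take $m=2M_1+2$.

By (S2), we can choose a closed, nowhere dense semialgebraic set $\Sigma$ outside which $\rho$, $r$ and $\rho_S$ are jointly continuous. We enlarge $\Sigma$ to contain, for both atlases, the points that lie in no parameter cell. The products of $\rho$, $r$ and $\rho_S$ with $\rho_\Sigma$ are then continuous everywhere. By (S1), there is an integer $M\ge2$ such that, on $Q$,
$$\max_j\omega_j\ge c(\rho_\Sigma\rho)^M,\qquad r\ge c(\rho_\Sigma\rho_S)^M,\qquad e^{-|w'|}\ge c\rho_\Sigma^M. \tag{11}$$
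Here $w'$ is the coordinate of $\theta\notin\Sigma$ in the second atlas. None of these choices involves $\beta$ or $\ell$. Put $\nu=2\kappa M=\beta/(4M)$.

**Step 2: Prior bounds.** A shift changes $\rho$ and $r$ by factors in $[3/4,5/4]$, so $\hat\phi_j$ is comparable to $\phi$ on $U_j$. Also $\chi_j\omega_j^{-2\kappa}\le(\max_i\omega_i)^{-2\kappa}$. By (11), we obtain $\phi_j\le C\phi^\beta(\rho_\Sigma\rho)^{-\nu}\omega_j^\kappa$. Every $v$ in the unit ball of $\mathcal H_{\tilde k}$ therefore satisfies
$$|v|\le C\phi^\beta(\rho_\Sigma\rho)^{-\nu}\le C\rho^{\beta/2}(\rho_\Sigma\rho_S)^{-M-1}. \tag{12}$$

By the choice of $m$, the derivatives up to order two of $\omega_j^{m-\kappa}\hat\phi_j^\beta\,g_j\circ w_j$ are bounded by $C\omega_j$ times the largest derivative of $g_j$ of order at most two at $w_j$. They tend to zero on $\partial U_j$, so the extension by zero is $C^2$. The same holds for $\omega_j^m$. Hence $v\in C^2(Q^\circ)$, and point evaluations of $\mathcal Lv$ on $Q^\circ$ are bounded functionals. Furthermore,
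$$|\mathcal Lv|\le C(\max_j\omega_j)^{-3m}\le C(\rho_\Sigma\rho)^{-M_2},\qquad M_2=3mM. \tag{13}$$

A sample from the prior is $b+\sum_j\phi_j\,g_j\circ w_j$, with independent $g_j\sim\mathcal{GP}(0,k)$. By stationarity and the Sobolev embedding,
$$\mathbb E\sum_{i\in\mathbb Z^n}(1+|i|)^{-n-1}\|g_j\|^2_{C^2(i+[0,1]^n)}<\infty.$$
So, almost surely, $g_j$ and its first two derivatives grow at most polynomially. The factors $\omega_j^\kappa$ and $\omega_j$ above absorb this growth. The centred sample is thus $C^2$ and satisfies (12) with a random constant. This proves (i).

**Step 3: The solution lies in the RKHS.** For a fixed shift, the charts $T_{\boldsymbol e}\circ\psi$ form an atlas with flow $T_{\boldsymbol e}\Phi_tT_{\boldsymbol e}^{-1}$. This atlas satisfies (F1)–(F3), because $\rho$ and the components of $\nabla_x\rho$ are bounded and tame. Its flow also preserves the domains. By Lemma 12, the function
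$$\hat g_j=\frac{(u-b)\circ T_{\boldsymbol e}\circ\psi}{(\phi\circ\psi)^\beta}$$
is holomorphic on a tube, with at most exponential growth.

For $\beta\le\alpha$, Proposition 4 shows that $\hat g_j$ is bounded on $\mathbb R^n$. By Lemma 11(b), $g_j=\hat g_j\,\omega^\kappa$ decays exponentially on a thinner tube. By Lemma 11(c), $g_j\in\mathcal H_k$ for small $\ell$. Finally,
$$\sum_j\phi_j\,g_j\circ w_j=\sum_j\chi_j\,(u-b)=u-b.$$
In particular $u$ is $C^2$ on $Q^\circ$ and satisfies $\mathcal Lu=f$ there. With (3), this proves (ii).

**Step 4: The residual.** Let $\|v\|_{\mathcal H_{\tilde k}}\le1$, and let $\mathcal Lv$ vanish at the collocation points. Each cell of the second atlas is either contained in $U_j$ or disjoint from it. In the first case, $w_j^t=w_j+O(|t|)$ along the second flow. So $w_j^t$ stays in $\mathbb T_{\ell/4}$ for small complex $t$.

By the product and chain rules, $\mathcal Lv$ is a polynomial in the coefficients of $\mathcal L$, tame functions, real powers of positive tame functions, and derivatives of the $g_j$ evaluated at $w_j$. In each chart of the second atlas with cell in $Q$, it is therefore holomorphic on a tube and bounded by $Ce^{C|\operatorname{Re}w|}$, uniformly in $v$. Its Chebyshev interpolant is zero. For large $K$, Lemma 11(a) gives $|\mathcal Lv|\le Ce^{-R}$ wherever $|w|\le R$.

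Fix $\theta\notin\Sigma$ and put
$$\eta=e^{-R/(d(M_2+1))},\qquad\Omega^\eta=\{x:\rho(\theta,x)>\eta\},\qquad\varepsilon=C_1\eta^{1/(2M)}/\rho_\Sigma .$$
Here $C_1$ is chosen so that, by (11), $r<\eta^{1/2}$ implies $\rho_S\le\varepsilon$.

If $\varepsilon\ge1$ or $|w'|>R$, then $\rho_\Sigma\le Ce^{-cR}$. In that case the pointwise bound in (iii) follows from (12), with one more power of $\rho_\Sigma^{-1}$. We may therefore assume that $\varepsilon<1$ and $|w'|\le R$.

By (F4), the part of $\Omega_\theta$ where $|w''|>R$ has volume at most $Ce^{-R}$. Using (13) on that part, we obtain
$$\|\mathcal Lv\|_{L^d(\Omega^\eta)}\le Ce^{-R}+C(\rho_\Sigma\eta)^{-M_2}e^{-R/d}\le C\rho_\Sigma^{-M_2}\eta. \tag{14}$$

**Step 5: Stability.** By (S3), we can cover $S_\theta$ by at most $C\varepsilon^{3-d}$ balls of radius $\varepsilon$ with centres $y_i\in S_\theta$. Put
$$W(x)=\varepsilon^{d-2}\sum_i\mathcal G(x,y_i),$$
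with $W=0$ if $S_\theta$ is empty. Then $\mathcal LW\ge0$ in $\Omega_\theta$. By (E3), $W\le C\varepsilon\rho_S^{2-d}$ in $\Omega_\theta$, and $W\ge c$ wherever $\rho_S\le\varepsilon$.

On $\partial\Omega^\eta$ we use the first bound in (12). Where $r\ge\eta^{1/2}$, it gives $|v|\le C\rho_\Sigma^{-1}\eta^{\beta/4}$. Elsewhere $\rho_S\le\varepsilon$, and it gives $|v|\le C_2\rho_\Sigma^{-1}\eta^{-\nu}W$ for some constant $C_2$.

Apply (E1) to $\pm v-C_2\rho_\Sigma^{-1}\eta^{-\nu}W$. By (14) and $\nu\le1/(4M)$,
$$|v|\le C\rho_\Sigma^{-1}\eta^{\beta/4}+C\rho_\Sigma^{-2}\rho_S^{2-d}\eta^{1/(4M)}+C\rho_\Sigma^{-M_2}\eta\qquad\text{in }\Omega^\eta.$$
Outside $\Omega^\eta$, the second bound in (12) gives $|v|\le C\eta^{\beta/2}(\rho_\Sigma\rho_S)^{-M-1}$. Taking the supremum in (3), we conclude that
$$s_*\le C(\rho_\Sigma\rho_S)^{-C}e^{-cR}.$$
Since $N_f$ is of order $R^{2n}$, this is the pointwise bound in (iii).

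**Step 6: The $L^2$ bound.** By (S3), the set $\{\rho_\Sigma<t\}\cap\Theta$ and each set $\{\rho<t\}\cap\Omega_\theta$ have measure at most $Ct$. Since $\nu\le1/8$, (12) gives $\|s_*\|_{L^4(Q)}\le C$.

Choose $c'>0$ small. Where $\min(\rho_\Sigma,\rho)\ge e^{-c'R}$, the pointwise bound and $\rho_S\ge\rho$ give $s_*\le Ce^{-cR/2}$. The rest of $Q$ has measure at most $Ce^{-c'R}$, so Hölder's inequality bounds its contribution to $\|s_*\|_{L^2(Q)}$ by $Ce^{-c'R/4}$. Part (ii) transfers the estimate to $u-\mu_*$. ∎

### B.5 Proof of Theorem 8

**Proof** Let $\mathcal X$ be $Q$ in case (i) and $\Omega_\theta$ in case (ii), and let $n_0$ be its dimension. For a constant $M_3\ge1$ and $R\ge1$, let $\mathcal E_R$ be the set of points that lie in a cell $U_j$ and satisfy $|w_j|>R$ or $\tau_j>e^{M_3R}$. If $M_3$ is large enough, then
$$|u\circ\psi_j(w)|\le C\tau_je^{M_3|\operatorname{Re}w|}\ \text{ on }\mathbb T_\delta,\qquad|\mathcal E_R|\le Ce^{-R/M_3}. \tag{15}$$

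The first bound follows from (6). In case (i), (S1) places $\{|w_j|>R\}$ within distance $Ce^{-R/M_3}$ of $\partial U_j$, and (S3) gives the second bound. In case (ii), this set has volume at most $Ce^{-R}$ by the Jacobian bound. If also $\tau_j>e^{M_3R}$, then (6) shows that the rest of $U_j$ has volume at most $(2R)^de^{CR-2M_3R}$. This proves (15).

For $\kappa_0>M_3$ and small $\ell$, Lemma 11(c) and (15) give $\|u\|_{\mathcal H_{k_0}}\le C$.

On $U_j$, a function in the unit ball of $\mathcal H_{k_0}$ has the form $\tau_j(\omega^{-\kappa_0}g_j)\circ w_j$, with $\|g_j\|_{\mathcal H_k}\le1$. Replace each $g_j$ by its Chebyshev interpolant, using Lemma 11(a) with $L=M_3+n_0\kappa_0+1$. This is a linear approximation of rank at most $CR^{2n_0}$. Its error outside $\mathcal E_R$ is at most $Ce^{-R}$.

We finish with a leave-one-out argument (compare Mourtada and Rosasco, 2022). Take $N_u+1$ independent uniform points $z_i$, with Gram matrix $\mathbf K$. The operator of evaluation at these points is the sum of two operators. The first has rank at most $CR^{2n_0}+\#\{i:z_i\in\mathcal E_R\}$. The second has squared Hilbert–Schmidt norm at most $CN_ue^{-2R}$. Hence
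$$\operatorname{tr}\mathbf K(\mathbf K+\sigma_u^2\mathbf I)^{-1}\le CR^{2n_0}+\#\{i:z_i\in\mathcal E_R\}+CN_ue^{-2R}.$$

Let $v_i$ be the posterior variance at $z_i$ given the other $N_u$ observations. The Schur complement formula gives $[(\mathbf K+\sigma_u^2\mathbf I)^{-1}]_{ii}=1/(v_i+\sigma_u^2)$. The trace above therefore equals $\sum_iv_i/(v_i+\sigma_u^2)$. By exchangeability, with $R=M_3\log N_u$,
$$\mathbb E\int_{\mathcal X}\frac{s_*^2}{s_*^2+\sigma_u^2}\le C|\mathcal X|\,\frac{R^{2n_0}}{N_u}+|\mathcal E_R|\le C\,\frac{(\log N_u)^{2n_0}}{N_u}.$$
Finally, (4) and Jensen's inequality give $\mathbb E_\epsilon\min(1,|\mu_*-u|^2)\le Cs_*^2/(s_*^2+\sigma_u^2)$. In case (ii), every constant is independent of $\theta$. ∎
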